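\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bOne}{\boldsymbol{1}_m}
\newcommand{\bZero}{\boldsymbol{0}_m}
\newcommand{\var}{\textup{var}}
\newcommand{\T}{\top}
\newcommand{\tht}{\hat\tau_{\textup{HT}}}
\newcommand{\tlin}{\hat\tau_{\textup{lin}}}
\allowdisplaybreaks

\title{The effective sample size of a dense bipartite experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

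\begin{document}
\maketitle

\begin{abstract}
A bipartite experiment has two sample sizes: the number of units that receive treatments and the number of units that yield outcomes. We ask how many units a classic experiment would need to estimate the total treatment effect equally well. We answer this question, in the design-based minimax sense with bounded outcomes, for marketplace-type graphs. In such graphs each outcome unit has few neighbors, an intervention unit can have very many, and overlapping outcome units rarely share more than one neighbor. We obtain four results. First, we find the minimax risk over all designs and estimators, including its leading constant, as an explicit functional of the graph. Second, we show that independent fair coin flips attain it. Third, we show that a fractional matching problem gives the effective sample size up to a factor between $1$ and $\pi/2$, and that both constants are sharp. Fourth, we construct an unbiased, asymptotically minimax estimator, which adjusts for covariates learned from the experiment itself. When outcome units have $d$ neighbors, the risk of the H\'ajek estimator can exceed the minimax risk by a factor of $d$ or more.
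\end{abstract}

\section{Introduction to dense bipartite experiments and their sample size}

In a bipartite experiment, treatments go to $m$ intervention units, outcomes come from $n$ outcome units, and a known graph records which treatments can affect which outcomes \citep{zigler2021}. Online marketplaces are a leading case: a platform randomizes the prices of items and measures the satisfaction of customers \citep{harshaw2023}. There $n$ can exceed $m$ by orders of magnitude, and the graph is far from a union of clusters. It is then unclear how much information the experiment contains.

\citet{lu2025} developed a design-based theory for bipartite experiments that needs no outcome model. They expressed the asymptotic variance of the H\'ajek estimator through three matrices, which are proportional to each other in a cluster experiment. Their inference theory requires each intervention unit to share outcome units with boundedly many others, and they noted that marketplaces are unlikely to satisfy this condition. Our starting point is that in marketplace-type graphs the three matrices are again nearly proportional. The experiment therefore resembles a cluster experiment whose clusters overlap. For a regular graph in which each outcome unit has $d$ neighbors, this analogy suggests an effective sample size of $m/d^2$. We show that the true value lies between $m/d$ and $1.36\,m/d$, and we determine it exactly, for irregular graphs as well.

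Several recent works study minimax risk jointly over designs and estimators. Without interference, \citet{sudijono2026} determined the risk to second order and showed that Bernoulli randomization is minimax; they also describe concurrent work by Hull. Under interference, \citet{kandiros2026} bounded the risk through a conflict graph. For the regular graphs above with $n\gg m$, their spectral upper bound has order $d^2/m$, whereas their degree-based lower bound, stated under second-moment restrictions, has order $d/(mn)^{1/2}$. \citet{karwa2026} developed general lower bounds and studied minimax rates for clusters, for graphs of restricted growth, and for dose--response contrasts on random bipartite graphs. Under interference these results concern rates, not leading constants. A separate literature optimizes bipartite designs for a given estimator under a linear exposure model \citep{pouget2019,harshaw2023}.

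Our contributions are as follows.
First, we show that the minimax risk is asymptotic to $4\gamma$, where $\gamma$ is the best constant in a Khintchine-type inequality on the graph. The graph is deterministic and need not have any symmetry.
Second, we show that Bernoulli randomization with probability $1/2$ is asymptotically minimax. Clustering, balancing and sequential adaptation cannot improve the leading constant.
Third, we compare $\gamma$ with the value of a convex program over fractional matchings, with sharp constants.
Fourth, we construct an unbiased estimator that attains the minimax risk and runs in nearly linear time. We also give a closed-form estimator that removes the factor $d$ lost by the H\'ajek estimator on regular graphs.

We use the following notation. Let $[m]=\{1,\ldots,m\}$, and let $\bOne$ and $\bZero$ be the vectors of ones and zeros. Let $\|\cdot\|$ denote the Euclidean norm of a vector or the operator norm of a matrix, and let $\|\cdot\|_F$ denote the Frobenius norm. Limits are taken along a sequence of graphs with $m\to\infty$, and $a\sim b$ means $a/b\to1$. For a fixed $p\in(0,1)$, write $q=1-p$, $p_1=p$, $p_0=q$ and $p_*=\min(p,q)$.

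\section{Setup: examples, potential outcomes, minimax risk, and the graph}

\subsection{Motivating examples}

\begin{example}[Marketplace]\label{eg:market}
The intervention units are items and the outcome units are customers. Each customer responds to the $d$ items that she views, and each item is viewed by many customers.
\end{example}

\begin{example}[Two-sided platform]\label{eg:two}
The intervention units are $m_1$ buyers and $m_2$ sellers. The outcome units are the $m_1m_2$ buyer--seller pairs, and each pair responds to the treatments of its two members.
\end{example}

\begin{example}[Dyadic outcomes]\label{eg:dyad}
The intervention units are $m$ users of a messaging service. The outcome units are all pairs of users, and the outcome is the amount of communication within the pair.
\end{example}

\subsection{Potential outcomes and the minimax risk}

We follow the notation of \citet{lu2025}. The graph has an $m\times n$ adjacency matrix $G=(G_{ki})$ and no isolated units. Let $\cG_{+i}$ be the set of neighbors of outcome unit $i$, and let $\cG_{k+}$ be the set of neighbors of intervention unit $k$. Their sizes are $G_{+i}$ and $G_{k+}$. Unit $i$ has a fixed potential outcome $Y_i(\bz)$ for each $\bz\in\{0,1\}^m$. The target is the total treatment effect
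\[
\tau=n^{-1}\sum_{i=1}^n\{Y_i(\bOne)-Y_i(\bZero)\}.
\]

\begin{assumption}\label{a:out}
$Y_i(\bz)$ depends on $\bz$ only through $(z_k)_{k\in\cG_{+i}}$, and $|Y_i(\bz)|\le1$.
\end{assumption}

A design is a distribution for the assignment $\bZ\in\{0,1\}^m$. An estimator is a function of $\bZ$, the observed outcomes $Y_i=Y_i(\bZ)$, and possibly auxiliary random numbers. Averaging over those numbers preserves unbiasedness and does not increase the risk. Define
\[
R^*=\inf_{\text{design}}\ \inf_{\hat\tau}\ \sup_{Y}\ E(\hat\tau-\tau)^2,
\]
where the supremum is over all potential outcomes satisfying Assumption~\ref{a:out}. Define $R_p$ in the same way, but with the $Z_k$ fixed to be independent Bernoulli$(p)$ variables. A classic experiment with $m$ units has $R^*\sim4/m$ \citep{sudijono2026,karwa2026}. We therefore call $4/R^*$ the \emph{effective sample size}.

\subsection{Features of the bipartite graph}

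Let $w_k=G_{k+}/n$ and $w_{k\ell}=|\cG_{k+}\cap\cG_{\ell+}|/n$. Define
\[
d=\max_iG_{+i},\qquad s=\sum_kw_k^2,\qquad \eta=s^{-1}\max_kw_k^2,\qquad \kappa=s^{-1}\sum_{k\ne\ell}w_{k\ell}^2 .
\]
With $\theta_{ij}=|\cG_{+i}\cap\cG_{+j}|$, double counting gives
\begin{equation}\label{e:count}
s=n^{-2}\sum_{i,j}\theta_{ij},\qquad \kappa s=n^{-2}\sum_{i,j}\theta_{ij}(\theta_{ij}-1).
\end{equation}

\begin{assumption}\label{a:deg}
$d=O(1)$ and $\eta\to0$.
\end{assumption}

The bound on $d$ also appears in \citet{lu2025}. The condition on $\eta$ says that no single intervention unit dominates. It allows the degrees $G_{k+}$ to be large and very unequal.

\begin{assumption}\label{a:co}
$\kappa\to0$.
\end{assumption}

By \eqref{e:count}, Assumption~\ref{a:co} says that almost all overlapping pairs of outcome units share exactly one neighbor. Cluster experiments have $\kappa=0$. Examples~\ref{eg:two} and~\ref{eg:dyad} have $\kappa=O(1/m)$, and they satisfy Assumption~\ref{a:deg} provided that both $m_1$ and $m_2$ diverge in the former. In Example~\ref{eg:market}, suppose that customers choose their $d$ items uniformly and independently. Then $s\ge d^2/m$, and \eqref{e:count} gives $E(\kappa)\le m/n+d^2/m$, which vanishes when $n/m\to\infty$.

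Assumption~\ref{a:co} complements the sparsity condition of \citet{lu2025}. Suppose that every outcome unit has at least two neighbors and every intervention unit shares outcome units with at most $B$ others. Then $\sum_{\ell\neq k}w_{k\ell}\ge w_k$, and the Cauchy--Schwarz inequality gives $\kappa\ge1/B$. In this sense our graphs are dense.

The three matrices of \citet{lu2025} have entries $p^{-\theta_{ij}}-1$, $q^{-\theta_{ij}}-1$ and $1\{\theta_{ij}>0\}$. When $\theta_{ij}\le1$, these equal $(q/p)\theta_{ij}$, $(p/q)\theta_{ij}$ and $\theta_{ij}$. This is the near-proportionality mentioned in the introduction.

\section{The minimax risk}

\subsection{The exact constant}

For $a\in\mathbb R^m$, define
\[
H(a)=n^{-1}\sum_{i=1}^n\Big|\sum_{k\in\cG_{+i}}a_k\Big| .
\]
Let $\xi=(\xi_1,\ldots,\xi_m)$ range over random vectors whose coordinates are \emph{independent}, have mean zero, and have finite variance. Define
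\begin{equation}\label{e:gamma}
\gamma=\sup_{\xi\not\equiv0}\frac{\{EH(\xi)\}^2}{E\|\xi\|^2}=\sup_\xi\ E\{2H(\xi)-\|\xi\|^2\}.
\end{equation}
The two suprema agree because we can optimize the second over the scale of $\xi$. The number $\gamma$ depends only on the graph. The following is our main result.

\begin{theorem}[Exact minimax risk]\label{t:main}
Under Assumptions~\ref{a:out}--\ref{a:co},
\[
R^*\sim4\gamma\qquad\text{and}\qquad R_p\sim\frac{\gamma}{p(1-p)}\quad\text{for every fixed }p\in(0,1).
\]
Thus the effective sample size is asymptotic to $1/\gamma$, and Bernoulli$(1/2)$ randomization is asymptotically minimax among all designs. An unbiased estimator attains both risks.
\end{theorem}

Theorem~\ref{t:main} combines the lower bound in Theorem~\ref{t:lower} with the upper bound in Theorem~\ref{t:upper}.

\subsection{A lower bound for all designs}

The lower bound does not need Assumption~\ref{a:co}.

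\begin{theorem}[Lower bound]\label{t:lower}
Under Assumptions~\ref{a:out} and~\ref{a:deg}, $R^*\ge\{4-o(1)\}\gamma$ and $R_p\ge\{1-o(1)\}\gamma/(pq)$. The first bound also holds for sequential designs, which choose the next intervention unit and its treatment after seeing the outcomes of all units whose neighbors are already assigned.
\end{theorem}

The proof identifies the hardest potential outcomes. In Example~\ref{eg:market}, each item has an independent latent quality $\xi_k$, and a customer is satisfied exactly when the qualities of her items have a positive sum. The treatment perturbs the distribution of quality slightly. No design can reveal more than the quality of every item under its assigned treatment.

\subsection{Fractional matchings and the effective sample size}

A convex program approximates $\gamma$. A fractional matching assigns weights $x_i$ to the outcome units so that the weights around each intervention unit sum to at most one. Define
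\[
\nu=\sup\Big\{\frac{n^2}{\sum_i x_i^{-1}}:\ x_i>0\text{ for all }i,\ \sum_{i\in\cG_{k+}}x_i\le1\text{ for all }k\Big\}.
\]
The ratio is the usual effective size of a survey that includes unit $i$ with probability $x_i$. The constraint says that the survey uses each intervention unit at most once on average.

\begin{theorem}[Comparison with fractional matchings]\label{t:match}
(a) For every graph,
\[
\nu\le\frac1\gamma\le\frac\pi2\,\nu\qquad\text{and}\qquad\frac1s\le\nu\le\frac ds .
\]

(b) Cluster experiments have $1/\gamma=\nu$. For every $c<\pi/2$, some sequence of graphs satisfying Assumptions~\ref{a:deg} and~\ref{a:co} has $1/\gamma>c\nu$ for all large $m$.
\end{theorem}

However large $n$ is, the experiment is thus worth at most $\pi/2$ times the best fractional set of non-overlapping outcome units. Part (a) also implies
\begin{equation}\label{e:order}
2s/(\pi d)\le\gamma\le s,
\end{equation}
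so terms of order $o(s)$ are negligible under Assumption~\ref{a:deg}.

\section{Covariate adjustment without covariates}

\subsection{The Horvitz--Thompson estimator and a prediction problem}

Throughout this section the design is Bernoulli$(p)$. Let $T_i=\prod_{k\in\cG_{+i}}Z_k$ and $C_i=\prod_{k\in\cG_{+i}}(1-Z_k)$. The Horvitz--Thompson estimator is
\[
\tht=n^{-1}\sum_{i=1}^n\Big(\frac{T_iY_i}{p^{G_{+i}}}-\frac{C_iY_i}{q^{G_{+i}}}\Big).
\]
The H\'ajek estimator rescales the weights in each arm to sum to one. For $z=0,1$, define the total around intervention unit $k$ as
\[
A_k(z)=n^{-1}\sum_{i\in\cG_{k+}}Y_i(z\bOne).
\]
Lemma~\ref{l:ht} in the Supplementary Material shows that, up to a negligible remainder, $\tht-\tau$ equals
\[
\sum_k(Z_k-p)\Big\{\frac{A_k(1)}p+\frac{A_k(0)}q\Big\}.
\]
This is the error of a cluster experiment with cluster totals $A_k(z)$. An intervention-unit-level covariate $c_k(z)$ would allow us to replace $A_k(z)$ by $A_k(z)-c_k(z)$.

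In a true cluster experiment, the totals can vary freely, and some of them say nothing about the others. In a bipartite experiment, each outcome enters several totals, so the totals constrain each other. We show next that a small fraction of the intervention units suffices to predict all the totals with squared error at most $\gamma+o(s)$, whatever the potential outcomes are.

\subsection{An asymptotically minimax estimator}\label{s:est}

Fix an integer $L\ge2$. Put each intervention unit into a pilot set $\cP$ with probability $1/L$, independently of the other units and of $\bZ$. This is done at the analysis stage and does not alter the experiment. We run the following four steps separately for $z=1$ and $z=0$. We write $y_i=Y_i(z\bOne)$ and suppress $z$ elsewhere.

\medskip\noindent\textbf{Step 1. Divide the pilot into rounds.}
Define $\rho$ by $1-(1-\rho)^{L^3+1}=p_z/L$. For each $k\in\cP$ with $Z_k=z$, independently draw $(I_{k0},\ldots,I_{kL^3})$ as independent Bernoulli$(\rho)$ variables conditioned on not all being zero. For every other $k$, set all $I_{kt}=0$. For $k\in\cG_{+i}$, let
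\[
W_{ik}^t=\prod_{\ell\in\cG_{+i}\setminus\{k\}}(I_{\ell t}/\rho).
\]

\noindent\textbf{Step 2. Estimate the totals.}
Let $\cU_k=\{jw_k/L:j=-L,\ldots,L\}$. Let $B_k$ be the point of $\cU_k$ nearest to $n^{-1}\sum_{i\in\cG_{k+}}W_{ik}^0y_i$, with ties broken by a fixed rule. The value $B_k$ is defined for every $k$, and it is observed whenever $Z_k=z$.

\medskip\noindent\textbf{Step 3. Update a forecast for each total.}
Let $Q_k^1$ be the uniform distribution on $\cU_k$. In round $t=1,\ldots,L^3$, let $c_k^t$ be the mean of $Q_k^t$, and let $E^t$ denote expectation over independent draws $U_\ell\sim Q_\ell^t$. For $u\in\cU_k$ and $i\in\cG_{k+}$, define
\begin{align*}
\phi_{ik}^t(u)&=E^t\Big|\sum_{\ell\in\cG_{+i},\,\ell<k}(B_\ell-c_\ell^t)+(u-c_k^t)+\sum_{\ell\in\cG_{+i},\,\ell>k}(U_\ell-c_\ell^t)\Big|,\\
\hat g_k^t(u)&=\frac2n\sum_{i\in\cG_{k+}}W_{ik}^t\{\phi_{ik}^t(u)-\phi_{ik}^t(0)\}-u^2 .
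\end{align*}
View $Q_k^t$ and $\hat g_k^t$ as vectors indexed by $\cU_k$. Let $Q_k^{t+1}$ be the Euclidean projection of $Q_k^t+(Lw_k)^{-2}\hat g_k^t$ onto the probability simplex.

\medskip\noindent\textbf{Step 4. Average.}
Output $c_k(z)=L^{-3}\sum_{t=1}^{L^3}c_k^t$.

\medskip
If $W_{ik}^t\ne0$, then every $B_\ell$ in $\phi_{ik}^t$ has $Z_\ell=z$. Hence $c_k(z)$ is computable from the observed data for every $k$, including those with $Z_k\neq z$. Our estimator is
\[
\hat\tau_L=\tht-\sum_{k\notin\cP}(Z_k-p)\Big\{\frac{c_k(1)}p+\frac{c_k(0)}q\Big\}.
\]
For bounded $d$ it takes $O(nL^{d+4})$ arithmetic operations, and $L$ may grow arbitrarily slowly. It does not use the value of $\gamma$.

\begin{theorem}[Risk of $\hat\tau_L$]\label{t:upper}
Let $\beta=(2L^4/p_*)^d\kappa$. Under Assumption~\ref{a:out}, the following hold for every graph.

(a) $E\|A(z)-c(z)\|^2\le\gamma+(15/L+5\beta)s$ for $z=0,1$.

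(b) $\hat\tau_L$ is unbiased for $\tau$, and
\[
\{E(\hat\tau_L-\tau)^2\}^{1/2}\le\Big\{\frac{\gamma+(16/L+5\beta)s}{pq}\Big\}^{1/2}+(\beta s)^{1/2}.
\]
\end{theorem}

Under Assumptions~\ref{a:deg} and~\ref{a:co}, we can let $L\to\infty$ so slowly that $\beta\to0$. By \eqref{e:order}, the worst-case risk of $\hat\tau_L$ is then at most $\{1+o(1)\}\gamma/(pq)$. Together with Theorem~\ref{t:lower} and $R^*\le R_{1/2}$, this proves Theorem~\ref{t:main}.

The idea behind part (a) is as follows. Totals simulated from the forecasts are independent, so \eqref{e:gamma} applies to their residuals. If the true squared prediction error exceeds $\gamma$, then $H$ yields a statistic that distinguishes the true totals from the simulated ones. Replacing simulated totals by true ones, one unit at a time, splits this discrepancy into one term per unit. The term for unit $k$ is an average over its outcome units, which the pilot can estimate. Step 3 then revises the forecast for $k$ in the direction of that term.

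\subsection{A closed-form estimator}

The bound in Theorem~\ref{t:upper} converges slowly. For graphs with nearly equal degrees, a simpler estimator captures most of the gain. Let $\bar w=\max_kw_k$. Let $N$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $w_{k\ell}/\bar w$, and let $K=N(2I+N)^{-1}$. The inverse always exists. Define
\[
X_i=\sum_{k\notin\cG_{+i}}(KG)_{ki}(Z_k-p),\qquad
\tlin=n^{-1}\sum_{i=1}^n\Big\{\frac{T_iY_i}{p^{G_{+i}}}\Big(1-\frac{X_i}p\Big)-\frac{C_iY_i}{q^{G_{+i}}}\Big(1+\frac{X_i}q\Big)\Big\}.
\]
The variable $X_i$ measures the treatment imbalance in the part of the graph that surrounds unit $i$.

\begin{proposition}[Risk of $\tlin$]\label{p:lin}
Under Assumptions~\ref{a:out}--\ref{a:co}, $\tlin$ is unbiased for $\tau$, and
\[
\sup_YE(\tlin-\tau)^2\le\{1+O(\kappa^{1/2})\}\,\bar w/(pq).
\]
\end{proposition}

The leading term is the minimax risk of a cluster experiment with clusters of size $\max_kG_{k+}$. It does not depend on $d$.

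\subsection{Final remarks on the estimators}

\begin{remark}[Sources of the construction]
Adjusting with predictions that are independent of a unit's own assignment is a standard way to retain unbiasedness \citep{aronow2013}. \citet{li2022} used the leading eigenvectors of a network to reduce the variance of a weighting estimator, and $\tlin$ is related to their method. The update in Step 3 is the online gradient method of \citet{zinkevich2003}. Revising a model until given tests cannot distinguish it from the data is the idea behind weak regularity lemmas \citep{frieze1999,trevisan2009} and outcome indistinguishability \citep{dwork2021}. What we add is a test, built from $H$, under which this idea gives exactly the constant in the lower bound.
\end{remark}

\begin{remark}[Assumption~\ref{a:co} cannot be dropped]
Give each outcome unit two intervention units of its own, so that $\kappa=1$ and $\gamma=1/n$. Randomizing each pair as a block yields risk at most $4\gamma$. Under Bernoulli$(1/2)$ randomization, each pair is split with probability $1/2$. Setting the outcomes of split pairs to zero in the proof of Theorem~\ref{t:lower} halves the bound on the Fisher information, so $R_{1/2}\ge\{8-o(1)\}\gamma$.
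\end{remark}

\section{Worked examples}

We call a graph regular if all $G_{+i}$ equal $d$ and all $G_{k+}$ are equal. We call it complete if the sets $\cG_{+i}$ list each $d$-subset of $[m]$ once. Define
\[
\omega_d=\sup\ d^{-1}(E|\zeta_1+\cdots+\zeta_d|)^2,
\]
where the supremum is over independent and identically distributed (i.i.d.) variables with mean zero and variance one.

\begin{proposition}[Values of $\gamma$]\label{p:ex}
(a) Suppose that a set $V\subset[m]$ contains exactly one neighbor of each outcome unit, and that no other neighbor of that unit has larger degree. Then $\gamma=1/\nu=\sum_{k\in V}w_k^2$.

(b) Regular graphs have $\nu=m/d$ and $\omega_dd/m\le\gamma\le d/m$. Complete graphs with fixed $d$ have $\gamma\sim\omega_dd/m$.

(c) We have $\omega_d\ge2\{1-1/(2d)\}^{2d-1}>2/e$, and $\omega_2=27/32$.
\end{proposition}

Table~\ref{tab} lists the consequences. Among regular graphs with given $m$ and $d$ that satisfy our assumptions, the complete graph has asymptotically the \emph{smallest} minimax risk, although it has the most overlap.

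\begin{table}[h]
\centering
\caption{Effective sample sizes to first order, under Assumptions~\ref{a:out}--\ref{a:co}}\label{tab}
\begin{tabular}{lcc}
\hline\hline
graph & $\nu$ & effective sample size\\
\hline
cluster experiment & $n^2/\sum_kG_{k+}^2$ & $n^2/\sum_kG_{k+}^2$\\
regular marketplace (Example~\ref{eg:market}) & $m/d$ & between $m/d$ and $em/(2d)$\\
two-sided platform (Example~\ref{eg:two}) & $\min(m_1,m_2)$ & $\min(m_1,m_2)$\\
dyadic outcomes (Example~\ref{eg:dyad}) & $m/2$ & $16m/27$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Example~\ref{eg:market} (continued).}
Consider a regular graph that satisfies our assumptions and consists of two disjoint markets of equal size. Let every potential outcome be $1$ in one market and $-1$ in the other. Both arm means are zero, and $A_k(1)=A_k(0)=\pm d/m$. Lemma~\ref{l:ht}, the Lindeberg central limit theorem and Slutsky's theorem show that the H\'ajek estimator is asymptotically normal with variance $d^2/(mpq)$. By Fatou's lemma, its risk is asymptotically at least this large. In contrast, the worst-case risks of $\tlin$ and $\hat\tau_L$ are at most $\{1+o(1)\}d/(mpq)$. With five items per customer, the H\'ajek estimator wastes at least four fifths of the effective sample size.

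\section{Discussion}

We have determined the effective sample size of a dense bipartite experiment. It is $1/\gamma$, it is close to the value of a fractional matching problem, and coin flips attain it. In this regime the graph should be used in the analysis, and it need not be used in the design. This is a worst-case conclusion: an informed design can still help for particular potential outcomes.

Several questions remain. First, we treated only point estimation, and confidence intervals for the two estimators need further work. Second, we kept $d$ bounded. When $d$ is large, coin flips leave few outcome units fully treated, and other designs should do better. Third, we do not know whether the first inequality in Proposition~\ref{p:ex}(c) is an equality for $d\ge3$. If it is, the hardest outcomes in a complete marketplace indicate whether a customer views any item from a special set that holds a fraction $1/(2d)$ of all items.

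\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Section~\ref{s:lem} contains two lemmas. Section~\ref{s:pf} proves the results in the main text. The proof of Theorem~\ref{t:match}(a) uses no other result, so \eqref{e:order} is available throughout.

\section{Two lemmas}\label{s:lem}

For a fixed arm $z$ under Bernoulli$(p)$ randomization, let $\chi_k=1\{Z_k=z\}/p_z-1$ and $\chi_S=\prod_{k\in S}\chi_k$. The variables $\chi_S$ are orthogonal, and $E\chi_S^2=(1/p_z-1)^{|S|}$. We will also use the identity
\begin{equation}\label{e:neyman}
pq\,(a/p+b/q)^2=a^2/p+b^2/q-(a-b)^2 .
\end{equation}

\begin{lemma}\label{l:ht}
Under Assumption~\ref{a:out} and Bernoulli$(p)$ randomization, the Horvitz--Thompson estimator of the mean in arm $z$ has error $\sum_k\chi_kA_k(z)+\Delta_z$, where $E\Delta_z=0$ and $E\Delta_z^2\le p_*^{-d}\kappa s/2$. Consequently,
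\[
\tht-\tau=\sum_k(Z_k-p)\Big\{\frac{A_k(1)}p+\frac{A_k(0)}q\Big\}+\Delta,\qquad E\Delta^2\le2p_*^{-d}\kappa s .
\]
\end{lemma}

\begin{proof}
With $y_i=Y_i(z\bOne)$, the estimator in arm $z$ is $n^{-1}\sum_iy_i\sum_{S\subset\cG_{+i}}\chi_S$. The terms with $|S|=0$ give the arm mean, and those with $|S|=1$ give $\sum_k\chi_kA_k(z)$. The remaining terms form $\Delta_z$. By orthogonality and \eqref{e:count},
\[
E\Delta_z^2=n^{-2}\sum_{i,j}y_iy_j\sum_{r\ge2}\binom{\theta_{ij}}r(1/p_z-1)^r\le p_*^{-d}n^{-2}\sum_{i,j}1\{\theta_{ij}\ge2\}\le p_*^{-d}\kappa s/2 .
\]
Finally, $\chi_k=(Z_k-p)/p$ for $z=1$ and $\chi_k=-(Z_k-p)/q$ for $z=0$. Take $\Delta=\Delta_1-\Delta_0$.
\end{proof}

\begin{lemma}\label{l:pilot}
Fix an arm in Section~\ref{s:est}. Marginally over $\bZ$ and $\cP$, the variables $I_{kt}$ are i.i.d.\ Bernoulli$(\rho)$ over all $k$ and $t$. In particular, $EW_{ik}^t=1$. For every $t$ and all fixed numbers $|a_i|\le1$,
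\[
\sum_k\var\Big(n^{-1}\sum_{i\in\cG_{k+}}a_iW_{ik}^t\Big)\le\beta s .
\]
\end{lemma}

\begin{proof}
The vectors $(I_{kt})_t$ are independent over $k$. Each is nonzero with probability $p_z/L=1-(1-\rho)^{L^3+1}$, and it has the required law given that it is nonzero. This proves the first claim. A union bound gives $\rho\ge p_z/\{L(L^3+1)\}\ge p_*/(2L^4)$.

For $i,j\in\cG_{k+}$, the covariance of $W_{ik}^t$ and $W_{jk}^t$ is $\rho^{1-\theta_{ij}}-1$, which vanishes when $\theta_{ij}=1$. The sum of the variances is therefore at most
\[
n^{-2}\sum_{i,j}\theta_{ij}(\rho^{1-\theta_{ij}}-1)\le\rho^{-d}n^{-2}\sum_{i,j}\theta_{ij}(\theta_{ij}-1)\le\beta s.\qedhere
\]
\end{proof}

\section{Proofs}\label{s:pf}

\subsection{Proof of Theorem~\ref{t:lower}}

To bound $R_p$, take the Bernoulli$(p)$ design. To bound $R^*$, take any design and set $p=q=1/2$. In both cases $E(Z_k-p)^2=pq$ for all $k$, and this is the only property of the design that we use.

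\medskip\noindent\textbf{Step I. A prior on the potential outcomes.}
Choose $\xi\not\equiv0$ in \eqref{e:gamma} with $\{EH(\xi)\}^2\ge(1-1/m)\gamma E\|\xi\|^2$. For $u\in\mathbb R^m$, define
\[
f_i(u)=\operatorname{sign}\Big(\sum_{k\in\cG_{+i}}u_k\Big),\qquad F=n^{-1}\sum_if_i,\qquad h_k(u_k)=E\{F(\xi)\mid\xi_k=u_k\}-EF(\xi).
\]
Only the units in $\cG_{k+}$ contribute to $h_k$, so $|h_k|\le2w_k$. Let $v=\sum_kEh_k(\xi_k)^2$. Since $E\{\xi_kf_i(\xi)\}=0$ for $k\notin\cG_{+i}$,
\[
EH(\xi)=\sum_kE\{\xi_kF(\xi)\}=\sum_kE\{\xi_kh_k(\xi_k)\}\le(vE\|\xi\|^2)^{1/2}.
\]
Hence $v\ge(1-1/m)\gamma$, and \eqref{e:order} gives $s=O(v)$.

Let $t_0=\eta^{-1/4}s^{-1/2}$ and $\delta=2\eta^{1/4}$. For $|t|\le t_0$ we have $|th_k|\le\delta$, and $\delta<1$ for large $m$. Given $t$, draw pairs $(U_k^1,U_k^0)$ independently over $k$. Let $U_k^z$ have density $1+(z-p)th_k$ with respect to the law of $\xi_k$. These two laws have total variation distance at most $\delta/2$, so we can couple them with $P(U_k^1\ne U_k^0)\le\delta/2$. Set
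\[
Y_i(\bz)=f_i(U_1^{z_1},\ldots,U_m^{z_m}).
\]
These potential outcomes satisfy Assumption~\ref{a:out}. Finally, give $t$ the prior density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$. Its Fisher information is $\mathcal I_0=\pi^2/t_0^2=\pi^2\eta^{1/2}s$.

\medskip\noindent\textbf{Step II. The mean and variance of $\tau$ given $t$.}
We have $\psi(t):=E(\tau\mid t)=M(qt)-M(-pt)$, where
\[
M(t)=n^{-1}\sum_iE\Big[f_i(\xi)\prod_{k\in\cG_{+i}}\{1+th_k(\xi_k)\}\Big].
\]
Its derivative at zero is $M'(0)=\sum_kE\{F(\xi)h_k(\xi_k)\}=v$. The factors $1+th_\ell(\xi_\ell)$ are independent and nonnegative with mean one. By telescoping, a product of at most $d$ of them is within $d\delta$ of $1$ in mean absolute value. Therefore
\[
|M'(t)-v|\le n^{-1}\sum_i\sum_{k\in\cG_{+i}}2w_k\,d\delta=2d\delta s,
\]
and $\psi'(t)\ge v-2d\delta s$ on $[-t_0,t_0]$.

The individual effect $\tau_i=Y_i(\bOne)-Y_i(\bZero)$ is bounded by $2$ in absolute value, and it is nonzero with probability at most $d\delta/2$. Thus $E(\tau_i^2\mid t)\le2d\delta$. Given $t$, the effects $\tau_i$ and $\tau_j$ are independent when $\theta_{ij}=0$. By \eqref{e:count}, $\var(\tau\mid t)\le2d\delta s$.

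\medskip\noindent\textbf{Step III. The information in the data.}
The observed data are a function of $\bZ$ and $(U_k^{Z_k})_{k\in[m]}$. The likelihood ratio of these variables against $t=0$ is $\prod_k\{1+(Z_k-p)th_k(U_k^{Z_k})\}$. Given $\bZ$, the score is a sum of independent terms with mean zero, and term $k$ has variance at most $(Z_k-p)^2Eh_k(\xi_k)^2/(1-\delta)$. The Fisher information thus satisfies
\[
\mathcal I(t)\le pqv/(1-\delta).
\]
For a sequential design, include the order of assignment in the data. The assignment rule does not involve $t$, so the likelihood ratio is unchanged. In the order of assignment, the terms of the score are martingale differences. With $p=1/2$, the term for unit $k$ has conditional variance at most $Eh_k(\xi_k)^2/\{4(1-\delta)\}$. Each unit appears once, so the same bound holds.

\medskip\noindent\textbf{Step IV. Conclusion.}
The van Trees inequality \citep{gill1995} states that, for a smooth likelihood and a smooth prior density vanishing at its endpoints, every estimator satisfies
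\[
E\{\hat\tau-\psi(t)\}^2\ge\frac{\{E\psi'(t)\}^2}{E\mathcal I(t)+\mathcal I_0}.
\]
Our likelihood ratio is a polynomial in $t$ that is bounded away from zero, so the inequality applies. The worst-case risk is at least the Bayes risk. By Minkowski's inequality and Steps II and III,
\[
\sup_Y\{E(\hat\tau-\tau)^2\}^{1/2}\ge\frac{v-2d\delta s}{\{pqv/(1-\delta)+\pi^2\eta^{1/2}s\}^{1/2}}-(2d\delta s)^{1/2}=\{1-o(1)\}\Big(\frac v{pq}\Big)^{1/2}.
\]
The right side does not depend on the design or the estimator, and $v\ge(1-1/m)\gamma$.\qed

\subsection{Proof of Theorem~\ref{t:match}}

\noindent\textbf{Part (a).}
Let $x$ be a positive fractional matching, and let $\sigma_k^2=E\xi_k^2$. Independence and two applications of the Cauchy--Schwarz inequality give
\[
\{EH(\xi)\}^2\le\Big\{n^{-1}\sum_i\Big(\sum_{k\in\cG_{+i}}\sigma_k^2\Big)^{1/2}\Big\}^2\le\Big(n^{-2}\sum_ix_i^{-1}\Big)\sum_ix_i\sum_{k\in\cG_{+i}}\sigma_k^2\le\Big(n^{-2}\sum_ix_i^{-1}\Big)E\|\xi\|^2 .
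\]
Hence $\gamma\le1/\nu$.

For a probability vector $b$ on $[m]$, let $b_{(i)}=\sum_{k\in\cG_{+i}}b_k$. Choose $b$ to maximize $\Phi=\sum_ib_{(i)}^{1/2}$. Every $b_{(i)}$ is positive. Otherwise, mixing $b$ with a fraction $\varepsilon$ of the uniform vector would gain order $\varepsilon^{1/2}$ and lose only $O(\varepsilon)$. The derivative of $\Phi$ toward the $k$th vertex of the simplex is nonpositive, which gives $\sum_{i\in\cG_{k+}}b_{(i)}^{-1/2}\le\Phi$. Thus $x_i=b_{(i)}^{-1/2}/\Phi$ is a fractional matching, and $\sum_ix_i^{-1}=\Phi^2$. Taking $\xi_k$ to be normal with variance $b_k$ yields
\[
\gamma\ge\frac2\pi\cdot\frac{\Phi^2}{n^2}\ge\frac2{\pi\nu}.
\]

Next, $x_i=1/\sum_{k\in\cG_{+i}}G_{k+}$ is a fractional matching with $\sum_ix_i^{-1}=n^2s$, so $\nu\ge1/s$. Every positive fractional matching satisfies $G_{k+}^2\le\sum_{i\in\cG_{k+}}x_i^{-1}$ by the Cauchy--Schwarz inequality. Summing over $k$ gives $n^2s\le d\sum_ix_i^{-1}$, so $\nu\le d/s$.

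\medskip\noindent\textbf{Part (b).}
The claim about clusters is the case $V=[m]$ of Proposition~\ref{p:ex}(a), whose proof uses only part (a) above. We prove the other claim in three steps.

\medskip\noindent\textbf{Step I. Reduction to i.i.d.\ sums.}
Scale $\xi$ so that $E\|\xi\|^2=m$. Let $\zeta,\zeta_1,\zeta_2,\ldots$ be i.i.d.\ from the uniform mixture of the laws of $\xi_1,\ldots,\xi_m$. They have mean zero and variance one. Since $r$ uniform indices are distinct with probability at least $1-r^2/m$,
\begin{equation}\label{e:mix}
(1-r^2/m)\binom mr^{-1}\sum_{|S|=r}E\Big|\sum_{k\in S}\xi_k\Big|\le E|\zeta_1+\cdots+\zeta_r| .
\end{equation}

\noindent\textbf{Step II. A bound across scales.}
We claim that, for every positive integer $J$,
\begin{equation}\label{e:scales}
\sum_{j=1}^J2^{-j}E|\zeta_1+\cdots+\zeta_{4^j}|\le(2/\pi)^{1/2}J+30 .
\end{equation}
\citet{goldstein2010} proved the following. For $r$ i.i.d.\ copies of a variable $\zeta'$ with mean zero and variance $\sigma^2>0$, the Wasserstein distance between the standardized sum and the standard normal law is at most $E|\zeta'|^3/(\sigma^3r^{1/2})$.

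Take $r=4^j$, and let $\zeta'$ be the centered version of $\zeta1\{|\zeta|\le2^j\}$. Then $\sigma\le1$ and $E|\zeta'|^3\le8E(|\zeta|^31\{|\zeta|\le2^j\})$. Bound the sum of the truncated variables by its standard deviation if $\sigma^2\le2/\pi$, and by Goldstein's inequality otherwise. Bound the sum of the remainders by the triangle inequality. This gives
\[
2^{-j}E|\zeta_1+\cdots+\zeta_{4^j}|\le(2/\pi)^{1/2}+4\pi\,2^{-j}E(|\zeta|^31\{|\zeta|\le2^j\})+2\cdot2^jE(|\zeta|1\{|\zeta|>2^j\}).
\]
Summing the two geometric series inside the expectations bounds the total error by $(8\pi+4)E\zeta^2<30$. This proves \eqref{e:scales}.

\medskip\noindent\textbf{Step III. The graph.}
Fix $J$, and let $\alpha=1/\sum_{j=1}^J2^{-j}$. For each $j\le J$, use every $4^j$-subset of $[m]$ equally often as a neighborhood. Choose the multiplicities so that these units form a fraction $\alpha2^{-j}$ of all outcome units. By symmetry, $\eta=1/m$ and $\kappa=O(1/m)$, while $d=4^J$.

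By \eqref{e:mix} and \eqref{e:scales}, $\gamma\le\{1+o(1)\}\alpha^2\{(2/\pi)^{1/2}J+30\}^2/m$. Every fractional matching satisfies $\sum_iG_{+i}x_i\le m$, so the Cauchy--Schwarz inequality gives $1/\nu\ge(n^{-1}\sum_iG_{+i}^{1/2})^2/m=\alpha^2J^2/m$. Hence
\[
\limsup_{m\to\infty}\gamma\nu\le\{(2/\pi)^{1/2}+30/J\}^2,
\]
and we take $J$ large.\qed

\subsection{Proof of Theorem~\ref{t:upper}}

\noindent\textbf{Part (a).}
Fix an arm and write $A=A(z)$. Define $g_k^t$ as $\hat g_k^t$ with every $W_{ik}^t$ replaced by $1$. Let $e_k$ be the point mass at $B_k$, viewed as a vector indexed by $\cU_k$.

\medskip\noindent\textbf{Step I. A deterministic inequality.}
We show that, in every round,
\begin{equation}\label{e:key}
\|A-c^t\|^2\le\gamma+\|A-B\|^2+\sum_k\langle g_k^t,e_k-Q_k^t\rangle .
\end{equation}
The quantity $\phi_{ik}^t(B_k)$ uses $B_\ell$ for $\ell\le k$ and $U_\ell$ for $\ell>k$. The quantity $E^t\phi_{ik}^t(U_k)$ uses $B_\ell$ for $\ell<k$ and $U_\ell$ for $\ell\ge k$. Their differences therefore telescope:
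\[
\sum_{k\in\cG_{+i}}\{\phi_{ik}^t(B_k)-E^t\phi_{ik}^t(U_k)\}=\Big|\sum_{k\in\cG_{+i}}(B_k-c_k^t)\Big|-E^t\Big|\sum_{k\in\cG_{+i}}(U_k-c_k^t)\Big| .
\]
The constants $\phi_{ik}^t(0)$ cancel against $e_k-Q_k^t$, and $E^t\|U\|^2=\|c^t\|^2+E^t\|U-c^t\|^2$. Hence
\[
\sum_k\langle g_k^t,e_k-Q_k^t\rangle=2H(B-c^t)-\|B\|^2+\|c^t\|^2-E^t\{2H(U-c^t)-\|U-c^t\|^2\}.
\]
Under $E^t$, the coordinates of $U-c^t$ are independent with mean zero. By \eqref{e:gamma}, the last expectation is at most $\gamma$. Since $|y_i|\le1$, every $a\in\mathbb R^m$ satisfies
\[
H(a)\ge n^{-1}\sum_iy_i\sum_{k\in\cG_{+i}}a_k=\langle A,a\rangle .
\]
Therefore
\[
\sum_k\langle g_k^t,e_k-Q_k^t\rangle\ge2\langle A,B-c^t\rangle-\|B\|^2+\|c^t\|^2-\gamma=\|A-c^t\|^2-\|A-B\|^2-\gamma,
\]
which is \eqref{e:key}.

\medskip\noindent\textbf{Step II. The sum in \eqref{e:key} is small on average.}
Let $\lambda_k=(Lw_k)^{-2}$. Projection onto the simplex does not increase the distance to $e_k$, so
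\[
\|Q_k^{t+1}-e_k\|^2\le\|Q_k^t-e_k\|^2-2\lambda_k\langle\hat g_k^t,e_k-Q_k^t\rangle+\lambda_k^2\|\hat g_k^t\|^2 .
\]
Summing over $t$ and using $\|Q_k^1-e_k\|^2\le2$ gives
\begin{equation}\label{e:regret}
\sum_{t=1}^{L^3}\langle\hat g_k^t,e_k-Q_k^t\rangle\le L^2w_k^2+\frac1{2L^2w_k^2}\sum_{t=1}^{L^3}\|\hat g_k^t\|^2 .
\end{equation}
Let $\hat w_k^t=n^{-1}\sum_{i\in\cG_{k+}}W_{ik}^t$. Since $|\phi_{ik}^t(u)-\phi_{ik}^t(0)|\le|u|\le w_k$ and $|\cU_k|\le3L$,
\[
\|\hat g_k^t\|^2\le3Lw_k^2(2\hat w_k^t+w_k)^2 .
\]
Lemma~\ref{l:pilot} gives $\sum_kE(2\hat w_k^t+w_k)^2\le(9+4\beta)s$.

The potential outcomes are fixed, so $B$, $Q^t$ and $\phi^t$ are functions of the indicators from rounds $0,\ldots,t-1$. By Lemma~\ref{l:pilot}, they are independent of the weights $W_{ik}^t$, which have mean one. Thus $E\langle\hat g_k^t,e_k-Q_k^t\rangle=E\langle g_k^t,e_k-Q_k^t\rangle$. Taking expectations in \eqref{e:regret} and summing over $k$ gives
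\begin{equation}\label{e:avg}
L^{-3}\sum_{t=1}^{L^3}\sum_kE\langle g_k^t,e_k-Q_k^t\rangle\le\Big\{1+\frac32(9+4\beta)\Big\}\frac sL=\frac{(14.5+6\beta)s}L .
\end{equation}

\noindent\textbf{Step III. Conclusion.}
The value $B_k$ is obtained by clipping an unbiased estimate of $A_k$ to $[-w_k,w_k]$ and then moving it by at most $w_k/(2L)$. Clipping does not increase the error, because $|A_k|\le w_k$. By Lemma~\ref{l:pilot},
\[
E\|A-B\|^2\le2\beta s+s/(2L^2).
\]
Average \eqref{e:key} over $t$, and use convexity, \eqref{e:avg} and $L\ge2$. We obtain $E\|A-c(z)\|^2\le\gamma+(15/L+5\beta)s$.

\medskip\noindent\textbf{Part (b).}
By Lemma~\ref{l:ht}, $\hat\tau_L-\tau=D_1+D_2+\Delta$, where $E\Delta^2\le\beta s$ and
\[
D_1=\sum_{k\notin\cP}(Z_k-p)\Big\{\frac{A_k(1)-c_k(1)}p+\frac{A_k(0)-c_k(0)}q\Big\},\qquad
D_2=\sum_{k\in\cP}(Z_k-p)\Big\{\frac{A_k(1)}p+\frac{A_k(0)}q\Big\}.
\]
Condition on $\cP$, on $(Z_k)_{k\in\cP}$, and on the indicators $I_{kt}$ of both arms. Then $c(1)$, $c(0)$ and $D_2$ are fixed, while the $Z_k$ with $k\notin\cP$ remain independent Bernoulli$(p)$ variables. Hence $ED_1=0$ and $E(D_1D_2)=0$. Since also $ED_2=E\Delta=0$, the estimator is unbiased. By \eqref{e:neyman}, part (a) and $\|A(z)\|^2\le s$,
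\[
ED_1^2\le\frac{\gamma+(15/L+5\beta)s}{pq},\qquad ED_2^2\le\frac s{Lpq}.
\]
Minkowski's inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{p:lin}}

The variable $X_i$ has mean zero and is independent of $(T_i,C_i)$, so $\tlin$ is unbiased.

\medskip\noindent\textbf{Step I. Matrix bounds.}
We have $GG^\T/(n\bar w)=N+\operatorname{diag}(w_k/\bar w)\preceq I+N$. Hence all eigenvalues of $N$ are at least $-1$. It follows that $2I+N$ is invertible and that $\|K\|_F^2\le\|N\|_F^2=\kappa s/\bar w^2$. Since $I-K=2(2I+N)^{-1}$,
\[
\|(I-K)G\|^2\le n\bar w\max_{\lambda\ge-1}\frac{4(1+\lambda)}{(2+\lambda)^2}=n\bar w .
\]
In each arm $A=Gy/n$ with $\|y\|^2\le n$, so $\|(I-K)A\|^2\le\bar w$. The row and column sums of $G$ give $\|G\|^2\le dn\bar w$. Therefore $\bar wn^{-1}\|KG\|_F^2\le d\kappa s$.

\medskip\noindent\textbf{Step II. Expansion.}
The estimator of the mean in arm $z$ is
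\[
n^{-1}\sum_iy_i\Big(\sum_{S\subset\cG_{+i}}\chi_S\Big)\Big\{1-\sum_{k\notin\cG_{+i}}(KG)_{ki}\chi_k\Big\}.
\]
Its error is $\sum_k\chi_k\{(I-K)A\}_k+\Delta_z+\Delta_z'$, where $\Delta_z$ is as in Lemma~\ref{l:ht} and
\[
\Delta_z'=\sum_k\chi_k\,n^{-1}\sum_{i\in\cG_{k+}}y_i(KG)_{ki}-\sum_{S\ne\varnothing}\sum_{k\notin S}\chi_{S\cup\{k\}}\,n^{-1}\sum_{i:\,S\subset\cG_{+i},\ k\notin\cG_{+i}}y_i(KG)_{ki}.
\]
Each sum over $i$ has at most $n\bar w$ terms, and each pair $(k,i)$ occurs in at most $2^d$ of these sums. Each monomial that appears has degree at most $d+1$ and multiplies at most $d+1$ sums. Orthogonality and the Cauchy--Schwarz inequality give
\[
E(\Delta_z')^2\le(d+1)2^dp_*^{-d-1}\,\bar wn^{-1}\|KG\|_F^2=O(\kappa s).
\]
By \eqref{e:neyman} and Step I, the difference of the leading terms of the two arms has variance at most $\bar w/(pq)$. Since $s\le d\bar w$, the remainders have second moment $O(\kappa\bar w)$. Minkowski's inequality completes the proof.\qed

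\subsection{Proof of Proposition~\ref{p:ex}}

\noindent\textbf{Part (a).}
Let $\xi_k=\pm w_k$ with independent fair signs for $k\in V$, and let $\xi_k=0$ otherwise. Then $H(\xi)=\|\xi\|^2=\sum_{k\in V}w_k^2$, so $\gamma\ge\sum_{k\in V}w_k^2$. The fractional matching $x_i=1/\max_{k\in\cG_{+i}}G_{k+}$ gives $1/\nu\le\sum_{k\in V}w_k^2$. Finally, $\gamma\le1/\nu$ by Theorem~\ref{t:match}(a).

\medskip\noindent\textbf{Part (b).}
A regular graph has $w_k=d/m$ and $s=d^2/m$. The constant fractional matching $x_i=m/(nd)$ gives $\nu\ge m/d$. Theorem~\ref{t:match}(a) then gives $\nu=m/d$ and $\gamma\le d/m$. Taking the $\xi_k$ to be i.i.d.\ gives $\gamma\ge\omega_dd/m$. For the complete graph with $m>d^2$, inequality \eqref{e:mix} gives $\gamma\le(1-d^2/m)^{-2}\omega_dd/m$.

\medskip\noindent\textbf{Part (c).}
Let $\zeta$ be a standardized Bernoulli$(a)$ variable with $a=1/(2d)$. A binomial$(d,a)$ variable has mean $1/2$ and mean absolute deviation $(1-a)^d$. Hence
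\[
\omega_d\ge\frac{(1-a)^{2d}}{da(1-a)}=2(1-a)^{2d-1}>\frac2e .
\]
For $d=2$ the middle expression is $27/32$.

For the reverse inequality at $d=2$, take any $\zeta$ with mean zero and variance one, and let $u(x)=P(x+\zeta>0)$. Then
\[
E|\zeta_1+\zeta_2|=2E[(\zeta_1+\zeta_2)1\{\zeta_1+\zeta_2>0\}]=4E\{\zeta u(\zeta)\}\le4[\var\{u(\zeta)\}]^{1/2}.
\]
We use a theorem of \citet{ahlswede1978}. Among simple graphs with given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one. A quasi-complete graph consists of a clique, one further vertex joined to part of the clique, and isolated vertices. Complementation preserves the variance of the degrees. Thus, in any graph on $r$ vertices, the degrees divided by $r$ have empirical variance at most
\[
\max_{0\le a\le1}(a^3-a^4)+o(1)=27/256+o(1)\qquad\text{as }r\to\infty.
\]
Apply this to the graph on $[r]$ that joins $j$ and $\ell$ when $\zeta_j+\zeta_\ell>0$. By the Glivenko--Cantelli theorem and the law of large numbers, the empirical variance converges to $\var\{u(\zeta)\}$. Hence $\var\{u(\zeta)\}\le27/256$, and $\omega_2\le(16/2)(27/256)=27/32$.\qed

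\end{document}
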